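# Discrete Polynomial and Rational Min-Max Approximation on the Line in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study weighted Chebyshev approximation with $n$ parameters on $N\ge n$ points of the real line. We give Remez-type algorithms which work at a fixed error level, attend to the first violated index, and move their reference points to the right. For a linear Chebyshev system, with or without bounds on the approximant, a level is tested in at most $n(N-n)$ exchanges, and the min-max program is solved exactly in strongly polynomial time. For rational functions of any type, whose denominator is required to be positive at the data points, a level is tested in at most $2nN$ iterations. In strongly polynomial time we then compute the optimal value as an algebraic number, decide whether it is attained, and find the best approximation if it is. The degree is part of the input, the arithmetic is exact, and no nondegeneracy of the data is assumed.

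**Keywords**— Min-max Programs, Exchange Methods, Rational Chebyshev Approximation, Strongly Polynomial Algorithms.

## 1. INTRODUCTION

The subject of this paper is the min-max program

$$(P)\quad \begin{array}{ll}\inf\limits_{x\in X} & F(x)=\max\limits_{t\in T} w(t)\,|a(t)-r(t,x)|\\ s.t. & b^-(s)\le r(s,x)\le b^+(s),\ \forall s\in S\end{array}\tag{1}$$

where $T$ and $S$ are finite subsets of $\mathbb R$, the weights $w(t)$ are positive, and each bound $b^\pm(s)$ may be absent. We write $T\cup S=\{t_1<\dots<t_N\}$, $a_j=a(t_j)$ and $w_j=w(t_j)$, and we denote the optimal value by $\alpha^*$. Two models are considered.

- In the *linear model*, $X=\mathbb R^n$ and $r(t,x)=\sum_{i=1}^n x_i\varphi_i(t)$, where the $\varphi_i$ form a Chebyshev system. The main example is $\varphi_i(t)=t^{i-1}$.
- In the *rational model*, $r=p/q$ with $\deg p\le m_1$ and $\deg q\le m_2$, and $n=m_1+m_2+1$. Here $S=\emptyset$, and $X$ consists of the pairs $(p,q)$ with $q>0$ on $T$.

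We assume $|T|\ge n$ and $N\ge2$ throughout.

Programs of this form are the finite subproblems which arise when Chebyshev approximation on an interval is treated by discretization or by outer approximation. Lin, Wu & Sheu (2012) proposed an outer approximation method for general continuous min-max programs, with rational approximation as their leading application. They smoothed each finite subproblem by entropic regularization, and they showed that the most violated index may be replaced by any sufficiently violated one. Their termination proof uses compactness and gives no count of steps. The freedom to choose the violated index raises a question: is there a choice for which the number of exchanges is polynomial, whatever the data?

For the linear model, the classical method is the exchange algorithm of Remez, which on a finite set is a form of the simplex method (Stiefel, 1960). See Cheney (1966) for the theory, Watson (2000) for the history, and Pachón & Trefethen (2009) for an implementation. The usual termination argument is that no reference occurs twice, which gives the bound $\binom N{n+1}$.

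General linear programming offers three other kinds of bounds. Ellipsoid and interior point methods need a number of operations which depends on the length of the data. Combinatorial methods avoid this dependence, but their bounds are superpolynomial in $n$ (Megiddo, 1984; Matoušek et al., 1996). The bounds of Tardos (1986) and Vavasis & Ye (1996) depend only on the constraint matrix. They cover polynomial approximation on equally spaced points with unit weights, but they are not uniform over all nodes, weights or Chebyshev systems.

The rational model is harder. It is not a linear program, its infimum need not be attained, and at a fixed error level the values $a_j$ enter the constraint matrix. The rational Remez algorithm can meet a reference on which no admissible trial function exists (see Filip et al., 2018). The differential correction algorithm (Barrodale et al., 1972) and the method of Crouzeix et al. (1985) solve a linear program in every iteration and converge in the limit. Salazar Celis et al. (2007) treat the fixed level problem by quadratic programming.

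We call an algorithm *strongly polynomial* if its number of arithmetic operations and comparisons is bounded by a polynomial in $N$ and, on rational input, every number it forms has length polynomial in that of the input. We give such algorithms for both models. To our knowledge, none was known for arbitrary degree, nodes and weights, even for approximation by polynomials.

Our algorithms differ from the classical Remez iteration in keeping the error level fixed. They find the first violated index and deform the approximant toward it, while preserving an alternating set of contacts with the bounds. The key fact is that the contacts then move in one direction.

Several ingredients have earlier sources. For straight lines, Algorithm 1 is essentially the method of O'Rourke (1981). Functions which alternate between two bounds are those of Karlin (1963), and monotone motion of alternation points is classical for Zolotarev polynomials (see Voronovskaja, 1970). The deformation is a parametric pivoting step in the sense of Gass & Saaty (1955), and we pass from a level test to the optimum by the parametric search of Megiddo (1979). Our contributions are the exchange bound in arbitrary dimension and its extension to rational functions, where common zeros of $p$ and $q$ require a new kind of exchange.

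Section 2 treats the linear model and Section 3 the rational model. Section 4 works through small examples.

## 2. A MONOTONE EXCHANGE ALGORITHM AND ITS COMPLEXITY PROOF

Let $\Phi$ be the $N\times n$ matrix with entries $\varphi_i(t_j)$, and let $V\subset\mathbb R^N$ be its column space.

**Definition 1.**

The functions $\varphi_i$ form a *Chebyshev system* on $\{t_1,\dots,t_N\}$ if all $n\times n$ minors of $\Phi$ are nonzero and have the same sign.

This holds for every continuous Haar system on an interval containing the points. Both parts of the condition are used below. We may assume that the minors are positive.

**Proposition 2.**

*A Chebyshev system has the following properties.*

*(a) Arbitrary values at $n$ distinct indices are taken by exactly one $v\in V$.*

*(b) Given $\tau_1<\dots<\tau_{n-1}$, there is an $\omega\in V$ which vanishes at these indices and has sign $(-1)^{n-1-i}$ at every other index that is preceded by exactly $i$ of them.*

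*(c) If $v\in V$ and $(-1)^iv_{j_i}\ge0$ for indices $j_0<\dots<j_n$, then $v=0$.*

**Proof.**

Part (a) holds because the minors are nonzero. For (b), let $\omega_j$ be the determinant of the rows $\tau_1,\dots,\tau_{n-1},j$ of $\Phi$, in this order. For (c), append the column $v$ to $\Phi$ and expand the vanishing determinant of the rows $j_0,\dots,j_n$. This gives $\sum_i(-1)^iv_{j_i}\Delta_i=0$ with all $\Delta_i>0$. Hence every $v_{j_i}$ is zero, and (a) gives $v=0$. ■

Given finite numbers $l_j\le u_j$, we first solve the level problem

$$\text{find } v\in V \text{ such that } l_j\le v_j\le u_j,\quad j=1,\dots,N.\tag{2}$$

We call $u_j$ the bound of sign $+$ and $l_j$ the bound of sign $-$. Put $\sigma_i=(-1)^{n-1-i}$ for $0\le i\le n$, so that $\sigma_n$ is negative.

**Algorithm 1**

**Initial** Set $\tau_i=i$ for $1\le i\le n$. Let $v\in V$ take the bound of sign $\sigma_i$ at each $\tau_i$.

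**Step 1.** If $v$ solves (2), return $v$ and STOP. Otherwise let $k$ be the first violated index. If $v_k>u_k$, report infeasibility and STOP. If $v_k<l_k$, set $\tau_n=k$.

**Step 2.** Take $\omega$ from Proposition 2(b) for $\tau_1,\dots,\tau_{n-1}$. Let $\lambda$ be the largest number in $[0,(l_k-v_k)/\omega_k]$ for which $v+\lambda\omega$ satisfies all indices $j<k$. Replace $v$ by $v+\lambda\omega$. If now $v_k=l_k$, go to Step 1.

**Step 3.** Choose an index $j<k$ which prevented a further increase of $\lambda$. Let $i$ be the number of entries $\tau_1,\dots,\tau_{n-1}$ smaller than $j$. If $i=0$, report infeasibility and STOP. Otherwise set $\tau_i=j$ and go to Step 2.

Each change of an entry $\tau_i$ is called an *exchange*.

**Theorem 3.**

*For a Chebyshev system, Algorithm 1 solves (2), or correctly reports its infeasibility, after at most $n(N-n)$ exchanges.*

**Proof.**

We claim that $\tau_1<\dots<\tau_n$ at all times, that $v$ satisfies every index smaller than $\tau_n$, and that $v$ takes the bound of sign $\sigma_i$ at $\tau_i$ for $i<n$. We also claim that $v_{\tau_n}=l_{\tau_n}$ whenever Step 1 is entered.

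These statements hold initially. They give $k>\tau_n$ in Step 1, so Step 1 preserves them. Step 2 preserves them because $\omega$ vanishes at $\tau_1,\dots,\tau_{n-1}$. In Step 3 we have $\omega_j\ne0$, so $j$ is not an entry, and $\omega_j$ has sign $\sigma_i$. The bound reached at $j$ therefore has sign $\sigma_i$. If $i\ge1$, then $\tau_i<j<\tau_{i+1}$, and the claims survive the exchange.

Thus every exchange increases one entry. Since $i\le\tau_i\le N-n+i$, there are at most $n(N-n)$ exchanges. Every execution of Step 2 follows an exchange, so the algorithm stops.

Suppose that it reports infeasibility although $v^*$ solves (2). If it stops in Step 1, then $v-v^*$ has the weak signs $\sigma_1,\dots,\sigma_n$ at $\tau_1,\dots,\tau_n$ and is positive at $k$. If it stops in Step 3, then $v-v^*$ has the weak signs $\sigma_0,\dots,\sigma_{n-1}$ at $j,\tau_1,\dots,\tau_{n-1}$ and is negative at $k$. In both cases a nonzero element of $V$ weakly alternates at $n+1$ indices, contrary to Proposition 2(c). ■

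For polynomials we may take $\omega_j=\prod_{i<n}(t_j-t_{\tau_i})$. This vector and $v$ are updated with $O(N)$ operations per exchange, so a run costs $O(nN^2)$ operations.

We now find the optimal level.

**Theorem 4.**

*For a Chebyshev system, the linear model of (1) can be solved exactly, or shown to be infeasible, in strongly polynomial time. It suffices to run Algorithm 1 $O(nN\log N)$ times. For polynomials, the total number of operations is $O(n^2N^3\log N)$.*

**Proof.**

We may assume $S\subset T$. Indeed, fix $n$ points $s_i\in T$. For $s\in S\setminus T$ write $r(s,x)=\sum_i\beta_ir(s_i,x)$, and put

$$a(s)=\sum_i\beta_ia(s_i),\qquad 1/w(s)=\sum_i|\beta_i|/w(s_i).$$

Adding $s$ to $T$ then leaves $F$ unchanged.

The program has a feasible point with $F(x)\le\alpha$ exactly when (2) is feasible for

$$l_j=\max\{a_j-\alpha/w_j,\ b^-(t_j)\},\qquad u_j=\min\{a_j+\alpha/w_j,\ b^+(t_j)\}.$$

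A *test* of $\alpha$ forms these bounds, checks that $l_j\le u_j$, and runs Algorithm 1. The feasible levels form a closed half-line or the empty set. If $\alpha=0$ is feasible, we are done. Otherwise put $\alpha'=0$ and $\alpha''=\infty$.

We carry out one test with $\alpha$ as an indeterminate. We keep $\alpha'$ infeasible, keep $\alpha''$ feasible or infinite, and ensure that the decisions made so far are the same for all $\alpha\in(\alpha',\alpha'')$. Once the maxima and minima above are resolved, the bounds are affine in $\alpha$. The vector $\omega$ does not depend on $\alpha$, so the entries of $v$ and all candidate step lengths are affine as well.

Hence the formation of the bounds, and each later step, is determined by the signs of $O(N^2)$ known affine functions. We sort their roots and use binary search, with $O(\log N)$ ordinary tests, to shrink $(\alpha',\alpha'')$ until it contains no root. By Theorem 3 there are $O(nN)$ steps.

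At the end, all levels in $(\alpha',\alpha'')$ have the same outcome. They are infeasible, since otherwise closedness would make $\alpha'$ feasible. If $\alpha''=\infty$, the program is infeasible. Otherwise $\alpha^*=\alpha''$, and the test of $\alpha''$ has produced an optimal solution.

It remains to bound the size of the numbers. The entries of $\omega$ are minors of $\Phi$ up to sign, and the current $v$ always interpolates $n$ of the bounds. So the affine functions, and hence the tested levels, are given directly in terms of the input by Cramer's rule. Every number formed is a quotient of two polynomials in the input, whose degrees and integer coefficient lengths are polynomially bounded in $N$. This also holds for the intermediate results of Gaussian elimination, which are quotients of minors. ■

The next result covers splines with fixed knots whenever their collocation matrix has full column rank, because B-spline collocation matrices have nonnegative minors (Karlin, 1968).

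**Corollary 5.**

*Suppose that $S=\emptyset$, that $\Phi$ has rank $n$, and that all its $n\times n$ minors are nonnegative. Then the linear model can be solved in strongly polynomial time.*

**Proof.**

For $0<\eta<1$, all minors of the $N\times N$ Gaussian matrix $G(\eta)=(\eta^{(i-j)^2})$ are positive (Karlin, 1968). By the Cauchy–Binet formula, $G(\eta)\Phi$ satisfies Definition 1.

Apply Theorem 4 with $\eta$ as an indeterminate. Decide each sign as for all sufficiently small $\eta>0$, that is, from the lowest order coefficients. By the last paragraph of the preceding proof, all rational functions of $\eta$ which occur have polynomially bounded degree and size. They can be kept in lowest terms by subresultants, so the computation is strongly polynomial.

The output $x(\eta)$ is optimal for all small $\eta$. It stays bounded, because $G(\eta)\Phi\to\Phi$ and $\Phi$ has rank $n$. Being rational in $\eta$, it has a limit at $0$, and this limit is optimal by continuity. ■

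## 3. A RATIONAL VERSION

We assume $m_2\ge1$, since the case $m_2=0$ is covered by Section 2. Three new difficulties arise:

1. numerator and denominator may vanish together at a node;
2. no admissible starting reference is at hand;
3. the infimum may not be attained.

Let $Z$ be the space of pairs $z=(p,q)$ with $\deg p\le m_1$ and $\deg q\le m_2$. It has dimension $n+1$. Given finite bounds $l_j<u_j$, define polynomials and linear functionals by

$$E_j^+z=u_jq-p,\qquad E_j^-z=p-l_jq,\qquad e_j^\pm(z)=(E_j^\pm z)(t_j),\qquad d_j^\pm(z)=(E_j^\pm z)'(t_j).$$

We say that $z$ *satisfies* index $j$ if $e_j^+(z)\ge0$ and $e_j^-(z)\ge0$. This implies $q(t_j)\ge0$. Both functionals vanish exactly when $z(t_j)=(0,0)$.

A *weak solution* is a nonzero $z$ which satisfies every index. A *strict solution* is a $z$ with $e_j^\pm(z)>0$ for all $j$. Equivalently, it has $q(t_j)>0$ and $l_j<p(t_j)/q(t_j)<u_j$ for all $j$.

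For $y=(\tilde p,\tilde q)$ and $z=(p,q)$, put $[y,z]=\tilde pq-p\tilde q$. This polynomial has degree at most $n-1$. Expanding the products gives, for either sign $\sigma$,

$$\sigma(u_j-l_j)[y,z]=(E_j^{-\sigma}y)(E_j^{\sigma}z)-(E_j^{\sigma}y)(E_j^{-\sigma}z).\tag{3}$$

To start the algorithm we use *dummy indices* $j\le0$, with $t_j=t_1+j-1$ and $e_j^\pm(z)=p(t_j)$. They occur only in equations.

**Definition 6.**

A *reference* is a nondecreasing list of indices $\tau_i$, together with alternating signs $\sigma_i$. No index occurs more than twice, and no dummy index more than once. A pair $z$ *fits* the reference if

$$e^{\sigma_i}_{\tau_i}(z)=0\quad\text{for all } i,\tag{4}$$

$$d_j^{\sigma_i}(z)\ge0\ge d_j^{\sigma_{i+1}}(z)\quad\text{whenever } \tau_i=\tau_{i+1}=j.\tag{5}$$

Suppose that $y$ and $z$ satisfy (4) for a reference of length $n-1$. Then $[y,z]$ vanishes at each of its nodes. At a double index both $y$ and $z$ vanish, so the zero is double. By the degree bound,

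$$[y,z]=c\prod_{i=1}^{n-1}(t-t_{\tau_i})\tag{6}$$

for a constant $c$, possibly zero. This identity takes the place of Proposition 2(b). In the algorithm, $\sigma_0$ always means $-\sigma_1$.

**Algorithm 2**

**Initial** Set $z=(0,1)$. For $1\le i\le n-1$, set $\tau_i=i-n+1$ and $\sigma_i=(-1)^i$.

**Step 1.** If $z$ is a weak solution, return it and STOP. Otherwise let $k\ge1$ be the first index not satisfied by $z$. Call the inequalities (5), and $e_j^\pm\ge0$ for $1\le j<k$, the *guards*.

**Step 2.** Choose a solution $y\in Z$ of (4) which is not a scalar multiple of $z$. Replace $y$ by $-y$ if necessary, so that $\sigma_{n-1}c\ge0$ in (6).

**Step 3.** Put $z_\theta=z\cos\theta+y\sin\theta$. Let $\theta_1>0$ be the first angle at which $z_\theta$ satisfies index $k$. Let $\bar\theta$ be the largest number in $[0,\theta_1]$ such that all guards hold on $[0,\bar\theta]$. Replace $z$ by $z_{\bar\theta}$. If $\bar\theta=\theta_1$, go to Step 1.

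**Step 4.** Choose a guard which fails immediately after $\bar\theta$, and let $j$ be its index. Let $i$ be the number of reference entries not exceeding $j$, let $\mu$ be the number equal to $j$, and put $\sigma=\sigma_i$.

- (a) If $\mu=0$, set $\tau_i=j$.
- (b) If $\mu=1$ and $d_j^{-\sigma}(z)\ge0$, set $\tau_{i-1}=j$.
- (c) Otherwise, let $j'$ be the first index after $j$ which is not double. Replace one copy of $j$ by $j'$ and sort the list, leaving the signs in their positions. Replace $z$ by $z\cdot(t-t_{j'})/(t-t_j)$.

**Step 5.** If Step 4 has created an entry $\tau_0$, we say that a *shift* occurs. At the first shift, delete $\tau_{n-1}$ and renumber the remaining entries, with their signs, from $1$ to $n-1$. At the second shift, report that there is no strict solution and STOP.

**Step 6.** Go to Step 1.

We first check that the exchanges are legitimate.

**Proposition 7.**

*Algorithm 2 is well defined. After Step 4, the pair $z$ is nonzero, satisfies all indices $1\le j<k$, and fits the new reference, including $\tau_0$ if it was created. Whenever Step 2 is entered, all reference entries are smaller than $k$.*

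**Proof.**

We argue by induction over the iterations. The $n-1$ equations (4) have a solution space of dimension at least two, so $y$ exists. Evaluation at $t_k$ maps the plane spanned by $y$ and $z$ linearly into $\mathbb R^2$. This map is onto or has a kernel. In either case a nonzero element of the plane satisfies index $k$, so $\theta_1$ exists. Step 3 preserves (4) and the guards.

Suppose that Step 4 is reached. Write $z$ for $z_{\bar\theta}$, and $y$ for the derivative of $z_\theta$ at $\bar\theta$. This rotation leaves $[y,z]$ unchanged. If the chosen guard is written as $\lambda\ge0$, then $\lambda(z_\theta)$ is a nonzero sinusoid, so

$$\lambda(z)=0,\qquad\lambda(y)<0.\tag{7}$$

By (6) and Step 2, the polynomial $\sigma[y,z]$ vanishes to order at least $\mu$ at $t_j$ and is nonnegative just to the right of $t_j$. Hence the coefficient of $(t-t_j)^\mu$ in (3) is nonnegative. We consider the three values of $\mu$, omitting the subscript $j$.

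*Case $\mu=0$.* The coefficient inequality reads

$$e^{-\sigma}(y)e^{\sigma}(z)\ge e^{\sigma}(y)e^{-\sigma}(z).$$

If $\lambda=e^{-\sigma}$, then (7) gives $e^\sigma(z)\le0$, so $e^\sigma(z)=0$. If $\lambda=e^\sigma$, the same conclusion is immediate. Thus $z$ fits the reference produced by (a).

*Case $\mu=1$.* Here $e^\sigma(y)=e^\sigma(z)=0$, so $\lambda=e^{-\sigma}$ and $z(t_j)=0$. The coefficient inequality becomes $e^{-\sigma}(y)d^\sigma(z)\ge0$, which gives $d^\sigma(z)\le0$. If $d^{-\sigma}(z)\ge0$, then (4) and (5) hold at the double index produced by (b).

*Case $\mu=2$.* Both $y$ and $z$ vanish at $t_j$, so $\lambda$ is $d^{-\sigma}$ or $-d^{\sigma}$. The coefficient inequality reads

$$d^{-\sigma}(y)d^{\sigma}(z)\ge d^{\sigma}(y)d^{-\sigma}(z).$$

If $\lambda=-d^\sigma$, then (7) gives $d^{-\sigma}(z)\le0$. For either choice of $\lambda$ we obtain $d^{-\sigma}(z)=0\ge d^\sigma(z)$.

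Removing an entry from its old index only removes conditions. This settles (a) and (b).

Whenever (c) is used, we have shown that $z(t_j)=0$ and $d_j^\pm(z)\le0$. Therefore $\hat z=z\cdot(t-t_{j'})/(t-t_j)$ is a nonzero element of $Z$. Also $j'\le k$, since $k$ is not an entry. We check the conditions index by index.

- Outside $[j,j']$ the multiplier is positive, so all conditions persist.
- At $j$ we have $e_j^\pm(\hat z)=(t_j-t_{j'})d_j^\pm(z)\ge0$. If $\mu=2$, the remaining entry has sign $-\sigma$, and $e_j^{-\sigma}(\hat z)=0$.
- Each index strictly between $j$ and $j'$ is double. Its signs change from $(-\sigma,\sigma)$ to $(\sigma,-\sigma)$. There $z$ vanishes and the multiplier is negative, so (4) and (5) hold for $\hat z$.
- At $j'$ we have $\hat z(t_{j'})=0$, and the new entry has sign $\sigma$. If $j'$ was already an entry, its sign was $-\sigma$ and $j'<k$. In that case $d_{j'}^\pm(\hat z)=e_{j'}^\pm(z)/(t_{j'}-t_j)$. This gives $d^\sigma_{j'}(\hat z)\ge0=d^{-\sigma}_{j'}(\hat z)$, as (5) requires.

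An entry can become equal to $k$ only in (c). Then $\hat z$ satisfies index $k$, so the next Step 1 increases $k$ or stops. ■

Consider nodes $s_1\le\dots\le s_m$, each occurring at most twice, with alternating signs $\sigma_i$. We say that a polynomial $B$ *alternates* on them if $\sigma_iB(s_i)\ge0$ at each simple node, while $B(s_i)=0$ and $\sigma_{i+1}B'(s_i)\ge0$ at each double node $s_i=s_{i+1}$.

**Proposition 8.**

*(a) Suppose that $z$ fits a reference without dummy entries and satisfies its indices. If $z^*$ is a strict solution, then $[z,z^*]$ alternates on the nodes of that reference.*

*(b) If a nonzero polynomial $B$ of degree at most $n-1$ alternates on $n$ nodes, then $\sigma_nB>0$ on $(s_n,\infty)$.*

**Proof.**

For (a), apply (3) to $[z,z^*]$. At a simple index $j$ of sign $\sigma$, the right side equals $e_j^{-\sigma}(z)e_j^\sigma(z^*)\ge0$. At a double index with second sign $\sigma$, the right side vanishes. Its derivative there is

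$$d_j^{-\sigma}(z)e_j^\sigma(z^*)-d_j^\sigma(z)e_j^{-\sigma}(z^*),$$

which is nonnegative by (5).

For (b), put $\Omega=\prod_i(t-s_i)$. The proper fraction $B/\Omega$ has only simple poles. Its residue is $B(s_i)/\Omega'(s_i)$ at a simple node, where $\Omega'(s_i)$ has sign $(-1)^{n-i}$. At a double node $s_i=s_{i+1}$ the residue is $2B'(s_i)/\Omega''(s_i)$, where $\Omega''(s_i)$ has sign $(-1)^{n-i-1}$. Thus all residues have the weak sign $\sigma_n$, and they are not all zero. The partial fraction expansion proves the claim. ■

These two propositions give the rational counterpart of Theorem 3.

**Theorem 9.**

*For arbitrary bounds $l_j<u_j$, Algorithm 2 stops after at most $2nN$ executions of Step 3. It returns a weak solution or correctly reports that there is no strict solution. It has a strongly polynomial implementation.*

**Proof.**

The quantity $\sum_{i=1}^{n-1}\max\{\tau_i,0\}$ lies between $0$ and $(n-1)N$. Every exchange other than a shift increases it. So there are at most $(n-1)N$ such exchanges before the first shift, and at most as many after it. There are at most two shifts. At most $N$ iterations end with $\bar\theta=\theta_1$, because each of them makes index $k$ satisfied for the rest of the run. The total is at most $2(n-1)N+2+N\le2nN$.

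Next suppose that a second shift occurs and that $z^*$ is a strict solution. At the first shift no entry precedes the new one, so no dummy entry remains. Let $s$ be the value of $\sigma_{n-1}$ between the two shifts. We claim that during this period

$$s[z,z^*]\le0\quad\text{on }[t_k,\infty).\tag{8}$$

At the first shift, $z$ fits a reference of length $n$ whose last sign is $-s$. So (8) holds then by Proposition 8. It is preserved when $k$ increases and by the exchanges (a) and (b). It is preserved by (c) because the multiplier is nonnegative on $[t_k,\infty)$.

For Step 3, consider the sinusoid $\psi(\theta)=s[z_\theta,z^*](t_k)$, which has $\psi(0)\le0$. Suppose that $\psi(\bar\theta)>0$. Then some $\theta_0\in[0,\bar\theta)$ has $\psi(\theta_0)=0$ and $\psi'(\theta_0)>0$. Since $z^*(t_k)\ne0$, we have $z_{\theta_0}(t_k)=\kappa z^*(t_k)$ for some real $\kappa$. Let $y_0$ be the derivative of $z_\theta$ at $\theta_0$. By (6) and Step 2,

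$$0\le s[y_0,z_{\theta_0}](t_k)=\kappa\,\psi'(\theta_0).$$

Hence $\kappa\ge0$, and $z_{\theta_0}$ satisfies index $k$. This contradicts $\theta_0<\theta_1$.

It follows that $\psi(\bar\theta)\le0$. By Proposition 8(a), the polynomial $[z_{\bar\theta},z^*]$ then alternates on the reference followed by $t_k$, with last sign $-s$. Proposition 8(b) restores (8).

At the second shift, $z$ fits a reference of length $n$ whose last sign is $s$ and whose entries are smaller than $k$. Proposition 8 and (8) force $[z,z^*]=0$. This holds for every strict solution $z^*$. These form a nonempty open subset of $Z$, so by linearity it holds for all $z^*\in Z$. Taking $z^*=(0,1)$ and $z^*=(1,0)$ gives $z=0$, a contradiction.

Finally we describe the implementation. Take $y$ from a basis of the solution space of (4) whose entries are signed minors of that system, computed by fraction-free elimination. Positive multiples of $z$ are interchangeable, so angles need not be computed. The new point in Step 3 is a positive multiple of one of the vectors

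$$\pm\big(\lambda(y)z-\lambda(z)y\big),\tag{9}$$

where $\lambda$ is a guard functional or one of $e_k^\pm$. The correct vector is selected by sign tests in the plane spanned by $z$ and $y$.

Both (9) and the update in (c) are linear in $z$. Their matrices have entries which are integer polynomials in the $t_j,l_j,u_j$, with degrees and coefficient lengths bounded by a polynomial in $N$. Degrees and lengths therefore grow by at most a polynomial amount in each iteration. So every quantity whose sign is tested is a polynomial in the input, of polynomially bounded degree and coefficient length. ■

We return to the program (1). The bounds *at level* $\alpha$ are $l_j=a_j-\alpha/w_j$ and $u_j=a_j+\alpha/w_j$. A strict solution exists exactly when $\alpha>\alpha^*$. At level $0$ we add $q(t_j)\ge0$ to the definition of a weak solution.

Let $\alpha_0$ be the least $\alpha\ge0$ such that the subsequence of those $a_j$ with $w_j|a_j|>\alpha$ has at most $m_1$ sign changes. It is zero or one of the numbers $w_j|a_j|$, so it is easily computed. Part (c) below adapts the classical uniqueness argument for best rational approximation (see Cheney, 1966).

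**Proposition 10.**

*(a) We have $\alpha^*\ge\alpha_0$.*

*(b) From a weak solution at a level $\alpha\ge\alpha_0$ and any $\epsilon>0$, one can construct $x\in X$ with $F(x)\le\alpha+\epsilon$. In particular, $\alpha^*\le\alpha$.*

*(c) If $\bar z\in X$ is optimal and $z$ is a weak solution at level $\alpha^*$, then $[z,\bar z]=0$.*

**Proof.**

For (a), let $x=(p,q)\in X$. Whenever $w_j|a_j|>F(x)$, the value $p(t_j)$ has the sign of $a_j$. As $p$ has at most $m_1$ sign changes, $F(x)\ge\alpha_0$.

For (b), let $z=(p,q)$ be the weak solution and put $J=\{j:q(t_j)=0\}$. Then $p$ also vanishes at these nodes. We have $q\ne0$, since otherwise $p$ would have $N>m_1$ zeros and $z$ would be zero. Hence $|J|\le m_2$.

Choose $\hat p$ of degree at most $m_1$, nonzero at every node, with the sign of $a_j$ whenever $w_j|a_j|>\alpha$. For $j\in J$, put $\rho_j=a_j$ if $w_j|a_j|>\alpha$, and put $\rho_j=(\epsilon/w_j)\operatorname{sign}\hat p(t_j)$ otherwise. Let $\hat q$, of degree at most $m_2$, take the positive values $\hat p(t_j)/\rho_j$ for $j\in J$.

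For every $\kappa>0$, the pair $z+\kappa(\hat p,\hat q)$ has positive denominator and weighted error at most $\alpha+\epsilon$ on $J$. The same holds outside $J$ for small $\kappa$, which is found by a ratio test.

For (c), suppose first that $\alpha^*=0$. Then $[z,\bar z]$ vanishes at all $N\ge n$ nodes, so it is zero.

Now let $\alpha^*>0$. Write $\bar z=G\cdot(p_0,q_0)$ with $p_0$ and $q_0$ coprime, and put

$$\delta=\min\{m_1-\deg p_0,\ m_2-\deg q_0\},\tag{10}$$

where $\deg0=-\infty$. The kernel of the map $y\mapsto[y,\bar z]$ consists of the polynomial multiples of $(p_0,q_0)$ in $Z$, and has dimension $\delta+1$. Comparing dimensions and degrees, its image consists of all products $GH$ with $\deg H<n-\delta$.

Let $I$ be the set of indices at which $\bar z$ has weighted error $\alpha^*$. For $j\in I$, let $s_j$ be the sign of $a_j-p_0(t_j)/q_0(t_j)$. No $y$ has $s_j[y,\bar z](t_j)>0$ for all $j\in I$, since a small step from $\bar z$ along $y$ would decrease $F$. By Gordan's theorem of the alternative, there are $\gamma_j\ge0$, not all zero, with

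$$\sum_{j\in I}\gamma_js_jG(t_j)H(t_j)=0\quad\text{whenever }\deg H<n-\delta.$$

Since $G$ vanishes at no node, interpolation shows that more than $n-\delta$ of the $\gamma_j$ are positive. The weak solution has $s_j[z,\bar z](t_j)\ge0$ for $j\in I$. So $[z,\bar z]/G$ vanishes wherever $\gamma_j>0$, and is therefore zero. ■

The value $\alpha^*$ is in general irrational. We specify a real algebraic number by a polynomial of which it is a root, together with the signs of the derivatives of that polynomial at the root.

We use the following standard facts (Basu et al., 2006, Chapters 8 and 10). In this representation one can list the real roots of a polynomial, compare roots of two polynomials, and find the sign of a polynomial at a given root. Each task takes a number of operations in the coefficient field that is polynomial in the degrees, and on rational input the numbers formed have polynomial length. The same bounds hold for computing subresultants, which yield greatest common divisors.

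**Theorem 11.**

*For the rational model of (1), of any type $(m_1,m_2)$ and with $N\ge m_1+m_2+1$, there is a strongly polynomial algorithm which computes $\alpha^*$ as a specified root of a polynomial and decides whether it is attained. If it is attained, the algorithm returns an optimal pair $(p,q)$. Otherwise, for any given $\epsilon>0$, it returns $x\in X$ with $F(x)\le\alpha^*+\epsilon$. The coefficients are returned as rational expressions in $\alpha^*$.*

**Proof.**

Consider a run of Algorithm 2 at a level $\alpha>\alpha_0$. If it returns a weak solution, then $\alpha^*\le\alpha$ by Proposition 10(b). Otherwise there is no strict solution, so $\alpha^*\ge\alpha$.

By the proof of Theorem 9, all quantities in a run can be stored as polynomials in $\alpha$ of polynomially bounded degree and size. The value of $\alpha$ is needed only for sign tests. We can therefore run the algorithm at a specified algebraic level.

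Start with $\alpha'=\alpha_0$ and $\alpha''=1+\max_jw_j|a_j|$, so that $\alpha^*\in[\alpha',\alpha'']$. Perform one run with $\alpha$ indeterminate. When the sign of a nonzero polynomial is needed, run Algorithm 2 at its roots in $(\alpha',\alpha'')$. After each such run, move the appropriate endpoint to that root, and continue until the open interval contains no root. The sign is then constant on the interval, which is nonempty and whose closure still contains $\alpha^*$.

At the end, all levels in $(\alpha',\alpha'')$ have the same outcome. If it is a weak solution, then $\alpha^*=\alpha'$. Otherwise $\alpha^*=\alpha''$. Polynomially many levels were tested, each a root of a polynomial of polynomially bounded degree and size over the field of the input. So this computation is strongly polynomial.

Run the algorithm once more, deciding each sign as for all $\alpha$ slightly larger than $\alpha^*$. That sign is given by the first nonvanishing Taylor coefficient at $\alpha^*$. Strict solutions exist at these levels, so the run returns a weak solution $z(\alpha)$ which is polynomial in $\alpha$. Divide it by the highest power of $\alpha-\alpha^*$ that divides it, and let $\alpha\downarrow\alpha^*$. This gives a weak solution $z$ at level $\alpha^*$.

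Cancel the common factor of the two components of $z$ to obtain a coprime pair $(p_0,q_0)$, and define $\delta$ by (10). By Proposition 10(c), every optimal pair has the form $G\cdot(p_0,q_0)$ with $\deg G\le\delta$. Hence the following conditions are necessary for attainment:

1. $q_0$ vanishes at no node;
2. $p_0/q_0$ has weighted error at most $\alpha^*$;
3. the sequence $q_0(t_1),\dots,q_0(t_N)$ has at most $\delta$ sign changes.

They are also sufficient. Let $G$ have one zero at the midpoint of each gap across which that sequence changes sign, and choose its sign so that $Gq_0>0$ on $T$. Then $G\cdot(p_0,q_0)$ is optimal. If a condition fails, Proposition 10(b) applied to $z$ gives the required $x$. ■

## 4. NUMERICAL EXAMPLES

The following examples are computed by hand in exact arithmetic.

**Problem 12.**

*Approximate $a(t)=t^2$ on $T=\{0,1,2,3\}$ by a straight line, with unit weights, at level $\alpha=1$.*

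Here $l=(-1,0,3,8)$ and $u=(1,2,5,10)$. Table 1 shows the run of Algorithm 1. It uses three exchanges, against the bound $n(N-n)=4$.

Table 1. The run of Algorithm 1 on Problem 12

| Reference | Line reached | Event |
|---|---|---|
| $(1,2)$ | $1-t$ | index 3 is violated |
| $(1,3)$ | $1+t$ | index 4 is violated |
| $(1,4)$ | $1+t$ | the upper bound at index 2 blocks the step |
| $(2,4)$ | $3t-1$ | all indices are satisfied |

**Problem 13.**

*Approximate the values $1,0,0$ at $t=0,1,2$ by a rational function of type $(0,1)$, with unit weights.*

Here $\alpha_0=0$. At any level $0<\alpha<1$, the initial pair violates index 1. With $y=(0,t)$, Step 3 of Algorithm 2 reaches the weak solution $z=(0,t)$. Hence $\alpha^*=0$. The reduced function is zero and has error $1$, so the infimum is not attained. Proposition 10(b) produces the approximants $\kappa/(t+\kappa)$, whose errors tend to zero with $\kappa$.

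**Problem 14.**

*For type $(1,1)$, take the bounds $[0,1]$, $[-1,1]$ and $[1,2]$ at $t=0,1,2$. Perform one iteration from $z=(0,1-t)$, with reference $(1,2)$ and signs $(-,+)$.*

The first violated index is $k=3$. We may take $y=(-t,-1)$, for which $[y,z]=t(t-1)$. The guard $e_2^-\ge0$ blocks the motion at once. Since $d_2^-(z)=-1$, exchange (c) applies. It moves the common zero from $t=1$ to $t=2$, giving the reference $(1,3)$ and the weak solution $(0,2-t)$.

## 5. CONCLUSION

On finite subsets of the line, the violated index can be chosen so that a fixed level exchange method needs $O(nN)$ exchanges. This holds for linear Chebyshev systems and for rational functions of every type, regardless of conditioning or degeneracy. It leads to exact, strongly polynomial algorithms for both min-max programs.

The results have definite limits. They do not bound the classical Remez iteration, which changes the level at every step. In the rational model the denominator is controlled only at the data points, so the problem on a whole interval still requires an outer method. We have not studied floating point stability. It also remains to be seen whether an arbitrary linear objective can be minimized over the constraints (2) by a similar method.
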